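\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\ns}{\mathcal{H}_k(\Omega)}
\newcommand{\dist}{\operatorname{dist}}

\title{Rigidity of convergence rates:\\ The domains on which Mat\'ern kernel interpolation\\ satisfies the Sobolev error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard error estimates for kernel interpolation of Sobolev functions are proven for domains with a Lipschitz boundary. We determine the exact class of domains on which they hold.

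For the Mat\'ern kernel of any order $\tau>d/2$ and any bounded domain $\Omega\subset\R^d$, $d\ge2$, the usual estimates in $L^\infty$, $L^2$ and $H^\tau$ hold together for all $f\in H^\tau(\Omega)$ if and only if $\Omega$ is an $H^\tau$ extension domain. If $\tau$ is not an integer or the boundary is porous, already the optimal $L^\infty$ and $L^2$ rates on $H^\tau(\Omega)$ along a single $P$-greedy sequence force the extension property. For integer $\tau$ and bounded simply connected planar domains, the $L^\infty$ rate of the $P$-greedy algorithm holds on all of $H^\tau(\Omega)$ exactly if $\Omega$ is a quasidisk. An example in $\R^3$ shows that in general this rate alone does not imply the extension property.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain, i.e.\ a bounded, open and connected set. The \emph{Mat\'ern kernel} of order $\tau>d/2$ is $k(x,y)=\Phi(x-y)$, where $\hat\Phi(\xi)=(1+|\xi|^2)^{-\tau}$. For a finite set $X\subset\Omega$, the kernel interpolant $s_{f,X}$ is the linear combination of the functions $k(\cdot,x)$, $x\in X$, that agrees with $f$ on $X$. We write
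\[
\nu:=\tau-d/2,\qquad \tau=m+\sigma\quad\text{with } m\in\N,\ 0\le\sigma<1 .
\]

There are two natural spaces of target functions. The Reproducing Kernel Hilbert Space (RKHS) $\ns$ consists of the restrictions of $H^\tau(\R^d)$ to $\Omega$, with the quotient norm. The Sobolev space $H^\tau(\Omega)$ is defined by weak derivatives inside $\Omega$, with
\[
\|f\|_{H^\tau(\Omega)}^2=\sum_{|\beta|\le m}\|\partial^\beta f\|_{L^2(\Omega)}^2+\sum_{|\beta|=m}\int_\Omega\int_\Omega\frac{|\partial^\beta f(x)-\partial^\beta f(y)|^2}{|x-y|^{d+2\sigma}}\,dx\,dy ,
\]
where the second sum is omitted if $\sigma=0$. Always $\ns\subset H^\tau(\Omega)$, and equality means that $\Omega$ is an \emph{$H^\tau$ extension domain}.

Let $h_X:=\sup_{x\in\Omega}\dist(x,X)$ be the fill distance. On a Lipschitz domain there are $C,h_0>0$ such that
\begin{align}
\|f-s_{f,X}\|_{L^\infty(\Omega)}&\le Ch_X^{\tau-d/2}\|f\|_{H^\tau(\Omega)},\label{eq:est1}\\
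\|f-s_{f,X}\|_{L^2(\Omega)}&\le Ch_X^{\tau}\|f\|_{H^\tau(\Omega)},\label{eq:est2}\\
\|f-s_{f,X}\|_{H^\tau(\Omega)}&\le C\|f\|_{H^\tau(\Omega)}\label{eq:est3}
\end{align}
for all $f\in H^\tau(\Omega)$ and all finite $X\subset\Omega$ with $h_X\le h_0$. \citet{wsh22} showed that no condition on the domain is needed for targets in $\ns$ if the points are selected greedily: $n$ points give a uniform error $O(n^{1/2-\tau/d})$. They also pointed out that on non-Lipschitz domains $\ns$ can be strictly smaller than $H^\tau(\Omega)$. This leaves open on which domains the estimates hold for the Sobolev space itself, which is the space in which the regularity of a target is usually known.

We prove that \eqref{eq:est1}--\eqref{eq:est3} hold if and only if $\ns=H^\tau(\Omega)$. The main work is the necessity. The estimates only involve norms inside $\Omega$, and each application of them controls only one length scale at each location. The norm of an extension, in contrast, collects contributions from all scales. We bridge this gap by a self-improvement argument.

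Section~\ref{sec:background} collects the required background and discusses earlier work. The self-improvement principle is proven in an abstract setting in Section~\ref{sec:abstract}. Section~\ref{sec:kernel} applies it to kernel interpolation and contains the main result, Theorem~\ref{th:main}. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}

The constants $c,C>0$ may depend on $d$, $\tau$, $\Omega$ and the greedy sequence, but not on points, radii or functions unless this is stated. We denote by $\Po_N$ the polynomials of degree less than $N$, by $RB$ the ball $B$ dilated by $R$ about its center, and by $|\cdot|_{H^\tau}$ the seminorm of highest order. A set is \emph{$q$-separated} if its points have mutual distance at least $q$.

Let $\phi(x):=|x|^{2\nu}$ if $\nu\notin\N$ and $\phi(x):=|x|^{2\nu}\log|x|$ if $\nu\in\N$. Since $\Phi$ is a multiple of $|x|^\nu K_\nu(|x|)$, the series expansion and the exponential decay of the Bessel function $K_\nu$ give
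\begin{align}
|\nabla^N\Phi(x)|&\le C_N|x|^{2\nu-N}&&\text{for } x\ne0,\ N>2\nu,\label{eq:far}\\
r^{-2\nu}\Phi(rx)-Q_r(x)&\to b\,\phi(x)&&\text{uniformly for } |x|\le1\text{ as } r\to0,\label{eq:near}
\end{align}
with a constant $b\neq0$ and polynomials $Q_r$ of degree at most $2\nu$.

\subsection{Greedy kernel interpolation}

The power function is $P_X(x)=\sup\{|u(x)|:\|u\|_{\ns}\le1,\ u|_X=0\}$. A \emph{weak $P$-greedy sequence} with parameter $\gamma\in(0,1]$ consists of sets $X_n=\{x_1,\dots,x_n\}\subset\Omega$ with
\[
P_{X_n}(x_{n+1})\ge\gamma\|P_{X_n}\|_{L^\infty(\Omega)},\qquad n\ge0 .
\]
Such sequences exist for each $\gamma<1$. The main theorem of \citet{wsh22}, applied to a cube containing $\Omega$, gives $\|P_{X_n}\|_{L^\infty(\Omega)}\le Cn^{-\nu/d}$. Testing with a bump function shows $\|P_X\|_{L^\infty(\Omega)}\ge ch_X^\nu$, and a volume comparison shows $h_{X_n}\ge cn^{-1/d}$. Hence
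\begin{equation}\label{eq:greedy}
\|P_{X_n}\|_{L^\infty(\Omega)}\asymp n^{-\nu/d},\qquad h_{X_n}\asymp n^{-1/d}.
\end{equation}
The \emph{Newton function} of $x_{n+1}$ is the function $v$ in the unit ball of $\ns$ with $v|_{X_n}=0$ and $v(x_{n+1})=P_{X_n}(x_{n+1})$. It satisfies $|v|\le\gamma^{-1}v(x_{n+1})$ on $\Omega$. Kernel expansions such as $v$ or $s_{f,X}$ are regarded as functions on $\R^d$. For $U\in H^\tau(\R^d)$, the interpolant $s_{U,X}$ is an orthogonal projection of $U$.

\subsection{Restrictions and extensions on regular domains}

We call $\Omega$ \emph{regular} if there is $\theta>0$ with
\begin{equation}\label{eq:regular}
|\Omega\cap B(x,r)|\ge\theta r^d\qquad\text{for all } x\in\Omega,\ 0<r\le1 .
\end{equation}
The boundary is \emph{porous} if there is $\alpha>0$ such that every ball of radius $r\le1$ contains a ball of radius $\alpha r$ that misses $\partial\Omega$. We write $H^t|_\Omega$ for the restriction of $H^t(\R^d)$, so that $\ns=H^\tau|_\Omega$. We use three known facts about regular domains.
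\begin{enumerate}[label=(E\arabic*)]
\item For each $L>0$ there is one linear extension operator that is bounded from $H^t|_\Omega$ to $H^t(\R^d)$ for all $0<t<L$ (\citealp{rychkov}; see also \citealp{bechtel}).
\item $H^\sigma(\Omega)=H^\sigma|_\Omega$ for $0<\sigma<1$ \citep{jonsson,zhou}.
\item For $m\in\N$ we have $\|u\|_{H^m|_\Omega}\asymp\|u\|_{L^2(\Omega)}+\|u^\#_\infty\|_{L^2(\Omega)}$ \citep{shvartsman}, where
\[
u^\#_\rho(x):=\sup_{0<r<\rho}\ r^{-m-d}\inf_{Q\in\Po_m}\int_{\Omega\cap B(x,r)}|u-Q|,\qquad x\in\Omega .
\]
\end{enumerate}

\subsection{Related work}

Estimates of the form \eqref{eq:est1}--\eqref{eq:est3} go back to \citet{duchon} and were developed by \citet{nww05,nww06}; see also \citet{wendland}. Our proof of their sufficiency condition is the usual norming set argument, with a Remez inequality in place of the cone condition.

Inverse theorems \citep{wenzel23} and inverse inequalities \citep{hnrw,sunling} deduce the smoothness of a function from its approximation or bound strong norms of kernel expansions by weak ones. Convergence outside the RKHS is studied by \citet{nww06} and \citet{ehring}, and the distribution of greedy points by \citet{wsh21}. These works assume a Lipschitz boundary or a cone condition. Here the property of the domain is the conclusion, and we know of no earlier characterization of the domains admitting \eqref{eq:est1}--\eqref{eq:est3}.

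In the theory of Sobolev spaces, \citet{hkt} showed that Sobolev embeddings force \eqref{eq:regular}, and Proposition~\ref{prop:greedy}(i) is an analogue for greedy interpolation. \citet{koskela} deduced extension properties of first order spaces from embeddings, with a change of the exponent. Quasidisks are extension domains for all integer orders \citep{jones}, and a bounded simply connected planar $H^1$ extension domain is a quasidisk \citep{glv}. Higher order spaces with exponent $p>2$ in the plane are treated by \citet{zobin}.

The proof of Lemma~\ref{lem:abstract} borrows two ideas: the averaging of truncations from \citet{keith}, and the commutator terms of \citet{jrw}.

\section{Self-improvement in an abstract setting}\label{sec:abstract}

\subsection{Review of real interpolation}

For a Banach couple $(\A_0,\A_1)$, $x\in\A_0+\A_1$ and $j\in\Z$ put
\[
a_j(x):=\inf_{x=x'+x''}\big(2^{-j/2}\|x'\|_{\A_0}+2^{j/2}\|x''\|_{\A_1}\big),\qquad\|x\|_*^2:=\sum_{j\in\Z}a_j(x)^2 .
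\]
Then $\|x\|_*$ and $\sup_ja_j(x)$ are norms of $(\A_0,\A_1)_{1/2,2}$ and $(\A_0,\A_1)_{1/2,\infty}$. We use the same notation for every couple. For $(H^{t-\varepsilon},H^{t+\varepsilon})$ on $\R^d$ these two spaces are $H^t$ and the Besov space $B^t_{2,\infty}$. For $(L^{4/3},L^4)$ they are $L^2$ and the weak space $L^{2,\infty}$. Moreover $(W^m_{4/3},W^m_4)_{1/2,2}=H^m$ on $\R^d$ \citep{bergh}.

Call $u$ an \emph{$l$-atom of size $\alpha$} if $\|u\|_{\A_0}\le2^{l/2}\alpha$ and $\|u\|_{\A_1}\le2^{-l/2}\alpha$. Then $a_j(u)\le2^{-|j-l|/2}\alpha$. By Young's inequality, $l$-atoms $u_l$ of sizes $\alpha_l$ therefore satisfy
\begin{equation}\label{eq:atoms}
\Big\|\sum_lu_l\Big\|_*^2\le C\sum_l\alpha_l^2 .
\end{equation}

\subsection{From one scale to all scales}

The following lemma localizes a bound that holds for each scale separately, so that it can be summed over the scales.

\begin{lemma}\label{lem:abstract}
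Let $T$ be a linear map between Banach couples $(\A_0,\A_1)$ and $(\B_0,\B_1)$ with $\|T\|_{\A_i\to\B_i}\le L$. Let $\kappa_j$, $j\in\Z$, be seminorms on $\A_0+\A_1$ with $\kappa_j\le La_j$. Assume that for some $\eta\ge0$ and $M\ge1$
\begin{equation}\label{eq:weak}
\sup_j\kappa_j(x)\le\eta\|x\|_*+M\|Tx\|_*\qquad\text{for all } x\in\A_0\cap\A_1 .
\end{equation}
Then for all $x\in\A_0+\A_1$, $j\in\Z$ and $J\in\N$, with $C$ depending only on $L$,
\begin{equation}\label{eq:window}
\kappa_j(x)^2\le C\sum_{|l-j|\le J}\Big[\Big(\eta^2+\frac{M^2}{J^2}\Big)a_l(x)^2+M^2a_l(Tx)^2\Big].
\end{equation}
\end{lemma}

\begin{proof}
Choose decompositions $x=x_l'+x_l''$ and $Tx=y_l'+y_l''$ that attain $a_l(x)$ and $a_l(Tx)$ up to a factor $2$. Let $S^2$ and $S_T^2$ be the sums of $a_l(x)^2$ and of $a_l(Tx)^2$ over $|l-j|\le J$, and set
\[
\tilde x:=\frac1J\sum_{i=1}^J(x'_{j+i}-x'_{j-i}),\qquad\tilde y:=\frac1J\sum_{i=1}^J(y'_{j+i}-y'_{j-i}).
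\]
The difference $x'_{l+1}-x'_l=x''_l-x''_{l+1}$ is an $l$-atom of size $C(a_l(x)+a_{l+1}(x))$. Telescoping and \eqref{eq:atoms} give $\tilde x\in\A_0\cap\A_1$ and $\|\tilde x\|_*\le CS$. In the same way $\|\tilde y\|_*\le CS_T$.

Next, $Tx_l'-y_l'=y_l''-Tx_l''$ is an $l$-atom of size $Ca_l(x)$, because $a_l(Tx)\le La_l(x)$. Since
\[
T\tilde x-\tilde y=\frac1J\sum_{0<|l-j|\le J}\pm(Tx'_l-y'_l),
\]
Eq.~\eqref{eq:atoms} yields $\|T\tilde x\|_*\le CS_T+CS/J$.

Finally $x-\tilde x=J^{-1}\sum_{i=1}^J(x'_{j-i}+x''_{j+i})$, and so
\[
a_j(x-\tilde x)\le\frac2J\sum_{i=1}^J2^{-i/2}\big(a_{j-i}(x)+a_{j+i}(x)\big)\le CS/J .
\]
Applying \eqref{eq:weak} to $\tilde x$ gives $\kappa_j(x)\le\kappa_j(\tilde x)+La_j(x-\tilde x)\le C(\eta S+MS/J+MS_T)$.
\end{proof}

\begin{cor}\label{cor:abstract}
Assume \eqref{eq:weak} with $\kappa_j=a_j$ and $\eta=0$. If $\sup_ja_j(x)<\infty$ and $\|Tx\|_*<\infty$, then $\|x\|_*<\infty$.
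\end{cor}

\begin{proof}
Put $p=(a_j(x)^2)_j\in\ell^\infty$ and $g=(a_j(Tx)^2)_j\in\ell^1$, and let $W$ be the average over windows $|l-j|\le J$. For $J$ large, \eqref{eq:window} gives $p\le\frac12Wp+C'Wg$. As $p$ is bounded, iteration gives $p\le C'\sum_{i\ge0}2^{-i}W^{i+1}g\in\ell^1$.
\end{proof}

\section{Kernel interpolation on arbitrary domains}\label{sec:kernel}

We first show that the uniform rate forces $\Omega$ to be regular. Then we prove inverse inequalities on regular domains, combine them with Section~\ref{sec:abstract}, and derive the main result.

\subsection{Regularity of the domain and distribution of the points}

\begin{lemma}\label{lem:remez}
Fix $\theta,\varepsilon>0$ and integers $l,N\ge0$. Let $G\subset B(0,1)$ have measure at least $\theta$, let $Z\subset B(0,1)$ be $\varepsilon$-separated, and let $w=\sum_{z\in Z}c_z\phi(\cdot-z)+\sum_{|\beta|<N}p_\beta x^\beta$. Then, with $C$ independent of $G$, $Z$ and $w$,
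\[
\sum_{z\in Z}|c_z|+\sum_{|\beta|\ge l}|p_\beta|\le C\|\nabla^lw\|_{L^2(G)} .
\]
\end{lemma}

\begin{proof}
Otherwise there are $G_i,Z_i,w_i$ for which the left side is $1$ and the norm on the right tends to $0$. We may drop the terms with $|\beta|<l$. Along a subsequence the cardinality of $Z_i$ is constant and all points and coefficients converge, which defines a limit $w$ with a set $Z$ of distinct centers.

The function $\nabla^lw$ is real analytic on the connected set $\R^d\setminus Z$. If it vanished identically, then $w\in\Po_l$. As $\phi$ is not smooth at $0$, all $c_z$ and then all $p_\beta$ would vanish, which is excluded. So $\nabla^lw\ne0$ almost everywhere. Since $\nabla^lw_i\to\nabla^lw$ almost everywhere, there is $t>0$ such that for large $i$ we have $|\nabla^lw_i|\ge t$ on $B(0,1)$ outside a set of measure $\theta/2$. This is a contradiction.
\end{proof}

We call the case $Z=\emptyset$, $l=0$ the \emph{Remez inequality}. Together with the bound $\|\nabla Q\|_{L^\infty(2B)}\le Cr^{-1}\|Q\|_{L^\infty(2B)}$ on balls $B$ of radius $r$, it gives $\varepsilon_0\in(0,1)$ with the following property. If $G\subset B$, $|G|\ge\theta r^d/2$, and every point of $G$ is within distance $\varepsilon_0r$ of a finite set $Y\subset2B$, then
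\begin{equation}\label{eq:norming}
\|Q\|_{L^\infty(2B)}\le C\max_Y|Q|\qquad\text{for all } Q\in\Po_{\lceil\tau\rceil}.
\end{equation}

\begin{lemma}\label{lem:zeros}
Let $\Omega$ be regular, let $U\in H^\tau(\R^d)$ vanish on $X\subset\Omega$, and let $r:=h_X/\varepsilon_0\le1$. Then for all $x\in\Omega$
\begin{equation}\label{eq:zeros}
\|U(x+r\,\cdot)\|_{H^\tau(B(0,2))}\le Cr^\nu|U|_{H^\tau(B(x,2r))}.
\end{equation}
In particular, $\|U\|_{L^\infty(\Omega)}\le Ch_X^\nu\|U\|_{H^\tau(\R^d)}$ and $\|U\|_{L^2(\Omega)}\le Ch_X^\tau\|U\|_{H^\tau(\R^d)}$.
\end{lemma}

\begin{proof}
By the Bramble--Hilbert lemma \citep{dupont}, there is $Q\in\Po_{\lceil\tau\rceil}$ such that \eqref{eq:zeros} holds with $U-Q$ on the left. By the Sobolev embedding, $|Q|$ is bounded on $X\cap B(x,2r)$ by the right side of \eqref{eq:zeros}. By \eqref{eq:norming} this bound extends to $B(x,2r)$, which proves \eqref{eq:zeros}. The $L^2$ estimate follows by summing over a cover of $\Omega$ with bounded overlap.
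\end{proof}

\begin{prop}\label{prop:greedy}
Let $(X_n)$ be a weak $P$-greedy sequence.
\begin{enumerate}[label=(\roman*)]
\item If $\|f-s_{f,X_n}\|_{L^\infty(\Omega)}=O(n^{-\nu/d})$ for every $f\in H^\tau(\Omega)$, then
\begin{equation}\label{eq:uniform}
\|f-s_{f,X_n}\|_{L^\infty(\Omega)}\le Cn^{-\nu/d}\|f\|_{H^\tau(\Omega)}
\end{equation}
and $\Omega$ is regular. If moreover $\tau\in\N$, then \eqref{eq:regular} holds even for the component of $\Omega\cap B(x,r)$ that contains $x$.
\item If $\Omega$ is regular, then $X_n$ is $cn^{-1/d}$-separated.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Point evaluations are continuous on $H^\tau(\Omega)$, so \eqref{eq:uniform} follows from the uniform boundedness principle.

Let $D:=\dim\Po_{\lceil\tau\rceil}$. We claim that for some $c_0>0$ each ball of radius $c_0n^{-1/d}$ contains at most $D$ points of $X_n$. The argument uses the triangular structure of greedy algorithms, as in \citet{binev}. Let $y_0,\dots,y_D\in X_n$, listed in the order of their selection, lie in a ball of radius $r$, and let $v_0,\dots,v_D$ be their Newton functions. Choose $\lambda_i$ with $\max_i|\lambda_i|=1$ and $\sum_i\lambda_iQ(y_i)=0$ for all $Q\in\Po_{\lceil\tau\rceil}$. The Bramble--Hilbert lemma gives $|\sum_i\lambda_iv_j(y_i)|\le Cr^\nu$, and \eqref{eq:greedy} gives $v_j(y_j)\ge cn^{-\nu/d}$. Since $v_j(y_i)=0$ for $i<j$,
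\[
|\lambda_j|\le\gamma^{-1}\sum_{i>j}|\lambda_i|+Cr^\nu n^{\nu/d},\qquad j=0,\dots,D .
\]
Back substitution yields $1\le Cr^\nu n^{\nu/d}$, which is the claim.

Now let $x\in\Omega$, let $r$ be small, and choose $n$ with $r\le c_0n^{-1/d}\le2r$. Let $G$ be the component of $x$ in $\Omega\cap B(x,r)$ if $\tau\in\N$, and $G=\Omega\cap B(x,r)$ otherwise. As $\Omega$ is connected, $G$ meets every sphere about $x$ of radius less than $r$. One of $D+1$ concentric shells of equal width is free of points of $X_n$. So there is $y\in G$ with $B(y,r')\subset B(x,r)\setminus X_n$, where $r'=r/(2D+2)$. Let $f$ be a scaled bump function with support in $B(y,r')$ and $f(y)=1$, multiplied by the indicator function of $G$. Then $f$ is smooth in $\Omega$, $s_{f,X_n}=0$, and
\[
\|f\|_{H^\tau(\Omega)}^2\le Cr^{-2\tau}|G| .
\]
For the double integral in the norm, note that one of the two variables must lie in $G$, and integrate the other one over $\R^d$. Now \eqref{eq:uniform} gives $1\le Cr^{2\nu-2\tau}|G|=Cr^{-d}|G|$. This proves \eqref{eq:regular} for small $r$, and hence for all $r\le1$.

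(ii) Fix $0<\alpha<\min\{1,\nu\}$, let $n$ be large and put $t:=\dist(x_{n+1},X_n)\le h_{X_n}$. We apply \eqref{eq:zeros} and the embedding $H^\tau\subset C^\alpha$ to the Newton function $v$ of $x_{n+1}$. This gives $cn^{-\nu/d}\le v(x_{n+1})\le C(t/h_{X_n})^\alpha h_{X_n}^\nu$, so $t\ge cn^{-1/d}$ by \eqref{eq:greedy}.
\end{proof}

\subsection{Inverse inequalities}

The next two lemmas control a kernel expansion outside $\Omega$ by its values inside.

\begin{lemma}\label{lem:bernstein}
Let $\Omega$ be regular, let $N>2\tau$ be an integer, and let $s=\sum_ic_i\Phi(\cdot-x_i)$ with finitely many $q$-separated centers $x_i\in\Omega$, $q\le1$. Write $\mathbf c=(c_i)_i$.
\begin{enumerate}[label=(\roman*)]
\item $q^{2\nu+d/p}\|\mathbf c\|_{\ell^p}\le C\|s\|_{L^p(\Omega)}$ for $p\in\{2,\infty\}$.
\item On each ball of radius $q$, $s$ differs from an element of $\Po_N$ by at most $Cq^{2\nu}\|\mathbf c\|_{\ell^\infty}$.
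\item $s|_\Omega$ has an extension $S$ with $\|S\|_{H^t(\R^d)}\le C_tq^{-t}\|s\|_{L^2(\Omega)}$ for all $0\le t<\tau+\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $r=\varepsilon q$ with a small $\varepsilon\le1/2$, and $G_i:=\Omega\cap B(x_i,r)$. By \eqref{eq:near} and Lemma~\ref{lem:remez}, the distance of $\Phi(\cdot-x_i)$ from $\Po_N$ in $L^2(G_i)$ is at least $cr^{2\nu+d/2}$. By \eqref{eq:far} and Taylor's formula, the sum of the other terms of $s$ differs on $B(x_i,r)$ from an element of $\Po_N$ by at most
\[
C\varepsilon^{N-2\nu}r^{2\nu}\sum_{j\ne i}A_{ij}|c_j|,\qquad A_{ij}:=(|x_i-x_j|/q)^{2\nu-N}.
\]
Hence, with $C$ independent of $\varepsilon$,
\[
|c_i|\le Cr^{-2\nu-d/2}\|s\|_{L^2(G_i)}+C\varepsilon^{N-2\nu}\sum_{j\ne i}A_{ij}|c_j| .
\]
As $N-2\nu>d$, the row and column sums of $A$ are bounded. The sets $G_i$ are disjoint. We take $\ell^p$ norms and fix $\varepsilon$ so small that the last term is absorbed.

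(ii) Use \eqref{eq:near} for the boundedly many centers in the doubled ball, and \eqref{eq:far} as above for the others.

(iii) Split $s=s_1+s_2$, where $\hat s_1$ is the restriction of $\hat s$ to $|\xi|\le1/q$. By Ingham's inequality for separated points, the integral of $|\sum_ic_ie^{-\mathrm ix_i\cdot\xi}|^2$ over any cube of side $1/q$ is at most $Cq^{-d}\|\mathbf c\|_{\ell^2}^2$. We sum over cubes, use $4\tau-2t>d$, and apply (i) with $2\nu+d/2=2\tau-d/2$. This gives
\[
q^t\|s_2\|_{H^t(\R^d)}+q^N\|\nabla^Ns_1\|_{L^2(\R^d)}\le C_tq^{2\tau-d/2}\|\mathbf c\|_{\ell^2}\le C_t\|s\|_{L^2(\Omega)} .
\]
The case $t=0$ shows $\|s_1\|_{L^2(\Omega)}\le C\|s\|_{L^2(\Omega)}$. On $B=B(x,q)$ with $x\in\Omega$, the Poincar\'e and Remez inequalities give
\[
\sum_{j\le N}q^j\|\nabla^js_1\|_{L^2(B)}\le C\|s_1\|_{L^2(\Omega\cap B)}+Cq^N\|\nabla^Ns_1\|_{L^2(B)} .
\]
Let $\chi$ equal $1$ on $\Omega$, be supported in the $q/2$-neighborhood of $\Omega$, and satisfy $|\nabla^j\chi|\le Cq^{-j}$. Summing over a cover with bounded overlap, we get $\|\chi s_1\|_{H^j(\R^d)}\le Cq^{-j}\|s\|_{L^2(\Omega)}$ for $j=0$ and $j=N$, hence for all orders in between. Take $S=\chi s_1+s_2$.
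\end{proof}

\begin{lemma}\label{lem:local}
Let $\Omega$ be regular, $\tau=m\in\N$, $0<\varepsilon<1$ and $R\ge4$. Let $B=B(x,r)$ with $x\in\Omega$ and $r\le R^{-2d-1}$. Let $s$ be a kernel expansion whose centers in $RB$ form an $\varepsilon r$-separated subset $Z$ of $B$. Then, with $C$ depending on $\varepsilon$ but not on $R$,
\[
|s|_{H^m(B)}\le C|s|_{H^m(\Omega\cap B)}+CR^{-2d}\|s\|_{H^m(RB)} .
\]
\end{lemma}

\begin{proof}
In $RB$, the distribution $(1-\Delta)^ms$ is a combination of point masses on $Z$. Let $v\in H^m_0(RB)$ solve $(-\Delta)^mv=(1-\Delta)^ms-(-\Delta)^ms$. Testing with $v$ and using the Poincar\'e inequality gives
\[
|v|_{H^m(RB)}\le CRr\|s\|_{H^m(RB)}\le CR^{-2d}\|s\|_{H^m(RB)} .
\]
So it suffices to prove for $w:=s+v$ that
\begin{equation}\label{eq:threeballs}
|w|_{H^m(B)}\le C|w|_{H^m(\Omega\cap B)}+CR^{-2d}I,\qquad I:=|w|_{H^m(RB)} .
\end{equation}
Here $\Delta^mw$ is a combination of point masses on $Z$. This situation is scale invariant, so we take $B=B(0,1)$.

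As $\phi$ is a multiple of the fundamental solution of $\Delta^m$, we have $w=\sum_{z\in Z}c_z\phi(\cdot-z)+g$ with $\Delta^mg=0$ in $RB$. Testing with bump functions gives $|c_z|\le CI$. Since $|\phi(\cdot-z)|_{H^m(RB)}\le CR^m$, we get $|g|_{H^m(RB)}\le CR^mI$. With $N=2m+2d$, interior estimates for polyharmonic functions give $|\nabla^Ng|\le CR^{2m-N}I=CR^{-2d}I$ on $B$. Replacing $g$ by its Taylor polynomial, we obtain a function $w_0$ of the form in Lemma~\ref{lem:remez} with $|w-w_0|_{H^m(B)}\le CR^{-2d}I$. That lemma with $l=m$ shows $|w_0|_{H^m(B)}\le C|w_0|_{H^m(\Omega\cap B)}$, and \eqref{eq:threeballs} follows.
\end{proof}

\subsection{Two criteria for the extension property}

We use Lemma~\ref{lem:abstract} twice. In the first criterion its index $j$ corresponds to a length scale, and in the second to the size of the $m$-th derivatives.

\begin{prop}\label{prop:besov}
Let $\Omega$ be regular, and let $\tau\notin\N$ or $\partial\Omega$ be porous. If every $f\in H^\tau(\Omega)$ has an extension in $B^\tau_{2,\infty}(\R^d)$, then $\ns=H^\tau(\Omega)$.
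\end{prop}

\begin{proof}
Let $\varepsilon>0$ be small, $\A_0=H^{\tau-\varepsilon}|_\Omega$ and $\A_1=H^{\tau+\varepsilon}|_\Omega$. By (E1), $(\A_0,\A_1)_{1/2,2}=\ns$. Moreover
\begin{equation}\label{eq:target}
(H^{\sigma-\varepsilon}|_\Omega,H^{\sigma+\varepsilon}|_\Omega)_{1/2,2}=H^\sigma(\Omega),
\end{equation}
by (E1) and (E2) if $\sigma>0$, and by Lemma~\ref{lem:porous} in the appendix if $\sigma=0$. Let $Tu:=(\partial^\beta u)_{|\beta|\le m}$, with each component in the couple of \eqref{eq:target}. Then $\|u\|_{H^\tau(\Omega)}\le C\|Tu\|_*$.

By the assumption and the closed graph theorem, $\sup_ja_j(f)\le C\|f\|_{H^\tau(\Omega)}$ for all $f\in H^\tau(\Omega)$. In particular \eqref{eq:weak} holds with $\kappa_j=a_j$ and $\eta=0$.

Let $f\in H^\tau(\Omega)$. Its derivatives of order $m$ lie in $H^\sigma(\Omega)$ by definition, and those of lower order do because $f\in\A_0$. So $\|Tf\|_*<\infty$, and Corollary~\ref{cor:abstract} gives $f\in\ns$.
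\end{proof}

\begin{prop}\label{prop:stable}
Let $\Omega$ be regular and $\tau=m\in\N$. If \eqref{eq:est3} holds for all $f\in H^m(\Omega)$ and all finite $X\subset\Omega$ with $h_X\le h_0$, then $\ns=H^m(\Omega)$.
\end{prop}

\begin{proof}
Let $U\in H^m(\R^d)$, $u=U|_\Omega$, and $E(u,G):=\inf_{Q\in\Po_m}\sup_G|u-Q|$.

\emph{Step 1: few points detect the local error.} There is a fixed $\varepsilon>0$ such that each ball $B=B(x,r)$ with $x\in\Omega$, $r\le1$, has a nonempty $\varepsilon r$-separated set $Z\subset\Omega\cap B$ with
\begin{equation}\label{eq:detect}
E(u,\Omega\cap B)\le CE(u,Z).
\end{equation}
Indeed, let $Z_1$ be a maximal $2\varepsilon r$-separated subset of $\Omega\cap B$, and let $Q_1$ attain $E(u,Z_1)$. Pick $y\in\Omega\cap B$ with $|u(y)-Q_1(y)|\ge\frac12E(u,\Omega\cap B)$. Put $Z_0=Z_1\setminus B(y,\varepsilon r)$ and $Z_2=Z_0\cup\{y\}$, and let $Q_2$ attain $E(u,Z_2)$. For small $\varepsilon$, \eqref{eq:norming} applies with $Y=Z_0$ and $G=(\Omega\cap B)\setminus B(y,3\varepsilon r)$. Thus
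\[
|u(y)-Q_1(y)|\le E(u,Z_2)+C\max_{Z_0}|Q_2-Q_1|\le C\big(E(u,Z_1)+E(u,Z_2)\big),
\]
so $Z_1$ or $Z_2$ satisfies \eqref{eq:detect}.

\emph{Step 2: a weak type inequality.} Let $R\ge4$ be an integer and $\rho:=\min\{R^{-2d-1},h_0/(4R)\}$. From now on only constants written as $C_R$ depend on $R$. Consider finitely many balls $B_i$ with centers in $\Omega$ and radii $r_i<\rho$, such that the balls $RB_i$ are disjoint. Take a finite subset of $\Omega$ with fill distance at most $h_0/2$, delete its points in $\bigcup_iRB_i$, and add the sets $Z$ from Step~1 for all $B_i$. The resulting set $X$ has $h_X\le h_0$.

For $s=s_{u,X}$, \eqref{eq:detect} and the Bramble--Hilbert lemma give $E(u,\Omega\cap B_i)\le Cr_i^\nu|s|_{H^m(B_i)}$. Lemma~\ref{lem:local} and then \eqref{eq:est3} yield
\begin{align*}
\sum_ir_i^{-2\nu}E(u,\Omega\cap B_i)^2&\le C\|s\|_{H^m(\Omega)}^2+CR^{-4d}\|s\|^2_{H^m(\R^d)}\\
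&\le C\|u\|_{H^m(\Omega)}^2+CR^{-4d}\|U\|^2_{H^m(\R^d)} .
\end{align*}
If $u^\#_\rho(x)>\lambda$, then some ball $B=B(x,r)$ with $r<\rho$ satisfies $r^{-2\nu}E(u,\Omega\cap B)^2\ge c\lambda^2r^d$. Vitali's covering lemma, applied to the balls $RB$, therefore gives
\begin{equation}\label{eq:weaktype}
\|u^\#_\rho\|_{L^{2,\infty}(\Omega)}\le CR^{d/2}\|u\|_{H^m(\Omega)}+CR^{-3d/2}\|U\|_{H^m(\R^d)} .
\end{equation}

\emph{Step 3: the strong inequality.} We use Lemma~\ref{lem:abstract} with $\A_0=W^m_{4/3}(\R^d)$, $\A_1=W^m_4(\R^d)$ and
\[
TU:=(\partial^\beta u)_{|\beta|\le m},\qquad\kappa_j(U):=a_j(u^\#_\rho),
\]
both measured in the couple $(L^{4/3}(\Omega),L^4(\Omega))$. The map $U\mapsto u^\#_\rho$ is sublinear, so the $\kappa_j$ are seminorms. By the Poincar\'e inequality, $u^\#_\rho$ is bounded by a multiple of the Hardy--Littlewood maximal function of $|\nabla^mU|$. Hence $\kappa_j\le La_j$ with $L$ independent of $R$.

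By \eqref{eq:weaktype}, assumption \eqref{eq:weak} holds with $\eta=CR^{-3d/2}$ and $M=CR^{d/2}$. We choose $J=R^{2d}$, so that $J\eta^2+M^2/J\le CR^{-d}$. Summing \eqref{eq:window} over $j$ gives
\[
\|u^\#_\rho\|_{L^2(\Omega)}\le CR^{-d/2}\|U\|_{H^m(\R^d)}+C_R\|u\|_{H^m(\Omega)} .
\]
Also $u^\#_\infty\le u^\#_\rho+C_R\|u\|_{L^2(\Omega)}$. If $U$ is the extension of $u$ of minimal norm, then (E3) gives
\[
\|u\|_{\ns}\le CR^{-d/2}\|u\|_{\ns}+C_R\|u\|_{H^m(\Omega)} .
\]
Fixing a large $R$, we obtain $\|u\|_{\ns}\le C\|u\|_{H^m(\Omega)}$ for all $u\in\ns$.

\emph{Step 4.} Let $f\in H^m(\Omega)$. By Step~3 and \eqref{eq:est3}, its interpolants on nested sets with fill distance tending to zero are bounded in $\ns$. A weak limit agrees with $f$ on a dense set, and by continuity on all of $\Omega$.
\end{proof}

\subsection{Main result}

A \emph{quasidisk} is the image of a disk under a quasiconformal map of the plane.

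\begin{theorem}\label{th:main}
Let $d\ge2$, let $k$ be the Mat\'ern kernel of order $\tau>d/2$, let $\Omega\subset\R^d$ be a bounded domain, and let $(X_n)$ be any weak $P$-greedy sequence in $\Omega$. Consider the following statements.
\begin{enumerate}[label=(\alph*)]
\item $\ns=H^\tau(\Omega)$, i.e.\ $\Omega$ is an $H^\tau$ extension domain.
\item There are $C,h_0>0$ such that \eqref{eq:est1}, \eqref{eq:est2} and \eqref{eq:est3} hold for all $f\in H^\tau(\Omega)$ and all finite $X\subset\Omega$ with $h_X\le h_0$.
\item For every $f\in H^\tau(\Omega)$, the error $f-s_{f,X_n}$ is $O(n^{1/2-\tau/d})$ in $L^\infty(\Omega)$ and $O(n^{-\tau/d})$ in $L^2(\Omega)$.
\item For every $f\in H^\tau(\Omega)$, the error $f-s_{f,X_n}$ is $O(n^{1/2-\tau/d})$ in $L^\infty(\Omega)$.
\end{enumerate}
Then the following holds.
\begin{enumerate}
\item Always (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d).
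\item If $\tau\notin\N$ or $\partial\Omega$ is porous, then (a), (b) and (c) are equivalent.
\item If $d=2$, $\tau\in\N$ and $\Omega$ is simply connected, then each of (a)--(d) holds if and only if $\Omega$ is a quasidisk.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1.} The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) follow from \eqref{eq:greedy}.

Assume (a). The two norms are equivalent by the open mapping theorem. By \eqref{eq:greedy} statement (d) holds, so $\Omega$ is regular by Proposition~\ref{prop:greedy}. Let $F$ be the extension of $f$ of minimal norm. Then $U=F-s_{f,X}$ vanishes on $X$ and $\|U\|_{H^\tau(\R^d)}\le C\|f\|_{H^\tau(\Omega)}$. This gives \eqref{eq:est3}, and Lemma~\ref{lem:zeros} gives \eqref{eq:est1} and \eqref{eq:est2}.

Assume (b). Then (d) holds and $\Omega$ is regular. So (a) follows from Proposition~\ref{prop:stable} if $\tau\in\N$, and from part~2 otherwise.

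\emph{2.} Assume (c). By Proposition~\ref{prop:greedy}, $\Omega$ is regular and $X_{2^{jd}}$ is $q_j$-separated, where $q_j=c2^{-j}$. For $f\in H^\tau(\Omega)$ let $s_j$ be the interpolant on $X_{2^{jd}}$, and let $s_{-1}=0$. Then $\|s_j-s_{j-1}\|_{L^2(\Omega)}=O(2^{-j\tau})$. Lemma~\ref{lem:bernstein}(iii) gives extensions $S_j$ of these differences with $\|S_j\|_{H^t(\R^d)}=O(2^{j(t-\tau)})$ for $t=0$ and $t=\tau+\nu/2$. Hence $\sum_jS_j$ belongs to $B^\tau_{2,\infty}(\R^d)$, and it extends $f$. Now (a) follows from Proposition~\ref{prop:besov}.

\emph{3.} Quasidisks satisfy (a) by \citet{jones}. Conversely, assume (d). Here $\nu=m-1\ge1$. With $s_j$ as above, \eqref{eq:uniform} and Lemma~\ref{lem:bernstein}(i) bound the coefficients of $s_j-s_{j-1}$ by $C2^{j\nu}\|f\|_{H^m(\Omega)}$. By summation the same bound holds for the coefficients of $s_j$. Given a small $\rho$, choose $j$ with $3\rho\le q_j\le6\rho$. Lemma~\ref{lem:bernstein}(ii) and \eqref{eq:uniform} then give, for all $z\in\R^2$,
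\begin{equation}\label{eq:zygmund}
\inf_{Q\in\Po_N}\|f-Q\|_{L^\infty(\Omega\cap B(z,3\rho))}\le C\rho^{m-1}\|f\|_{H^m(\Omega)} .
\end{equation}

By Gehring's criterion \citep[see][]{gehring}, $\Omega$ is a quasidisk if there is $\Lambda>1$ with the following two properties for all $z\in\R^2$ and $r>0$. Any two points of $\Omega\cap\overline{B(z,r)}$ can be joined in $\Omega\cap\overline{B(z,\Lambda r)}$, and any two points of $\Omega\setminus B(z,\Lambda r)$ can be joined in $\Omega\setminus B(z,r)$.

Suppose that this fails for a large $\Lambda$. A path in $\Omega$ between the two offending points crosses the annulus $A=\{r<|x-z|<\Lambda r\}$ at least twice. Its first and last crossing lie in different components $G_1,G_2$ of $\Omega\cap A$, since otherwise the points could be joined as required. Note that $(\Lambda-1)r\le\operatorname{diam}\Omega$. Fix $\psi\in C_c^\infty(-\frac14,\frac14)$ with $\psi=1$ on $[-\frac18,\frac18]$, put $\rho:=\Lambda^{1/4}r$, and define
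\[
f(x):=(x_1-z_1)^{m-1}\,\psi\Big(\frac{\log(|x-z|/\rho)}{\log\Lambda}\Big)\ \text{ on } G_1,\qquad f:=0\ \text{ on }\Omega\setminus G_1,
\]
where $x_1,z_1$ are first coordinates. Then $f$ is smooth in $\Omega$ and $|\nabla^mf|\le C(|x-z|\log\Lambda)^{-1}$. The lower derivatives are bounded and vanish outside a disk of area $\pi\Lambda r^2\le C/\Lambda$. Hence $\|f\|_{H^m(\Omega)}^2\le C/\log\Lambda$.

By Proposition~\ref{prop:greedy}(i), applied at points with $|x-z|=2\rho$, both $G_1$ and $G_2$ meet the ring $\{\rho<|x-z|<3\rho\}$ in measure at least $\theta\rho^2$. In this ring $f=0$ on $G_2$ and $f=(x_1-z_1)^{m-1}$ on $G_1$. By the Remez inequality on $G_2$, a minimizing $Q$ in \eqref{eq:zygmund} is bounded on $B(z,3\rho)$ by $C\rho^{m-1}\|f\|_{H^m(\Omega)}$. By the Remez inequality on $G_1$, the same bound holds for $(x_1-z_1)^{m-1}$. So $\|f\|_{H^m(\Omega)}\ge c$, which is impossible for large $\Lambda$.
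\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Planar domains}

The Koch snowflake is a quasidisk. So \eqref{eq:est1}--\eqref{eq:est3} hold on it for all integers $\tau\ge2$, and the $P$-greedy points are quasi-uniform by \eqref{eq:greedy} and Proposition~\ref{prop:greedy}(ii). The slit disk satisfies an interior cone condition but is not a quasidisk, so (d) fails on it for these $\tau$.

The domain $\{x\in(0,1)^2:|x|>1\}$ from the experiments of \citet{wsh22} violates \eqref{eq:regular} at its cusps. By Proposition~\ref{prop:greedy}(i), for every $\tau>1$ there is a function in $H^\tau(\Omega)$ for which the rate observed there for the RKHS is not attained.

\subsection{The uniform rate alone does not suffice}

\begin{prop}\label{prop:sieve}
For $d=3$ and $\tau=2$ there is a bounded domain with porous boundary on which (d) holds for every weak $P$-greedy sequence, while (a) fails.
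\end{prop}

\begin{proof}
Let $(z_i)$ be dense in the disk $D=\{|x|\le1,\ x_3=0\}$, and let
\[
\Omega:=B(0,4)\setminus\Big(D\setminus\bigcup_iB(z_i,r_i)\Big)
\]
with radii $r_i$ chosen below. This domain is regular and has a porous boundary.

Fix $\psi\in C_c^\infty(B(0,2))$ with $\psi=1$ on $B(0,1)$. Put $f_0=|x_3|\psi(2x)$ and $f_i=f_{i-1}\cdot(1-\psi((x-z_i)/r_i))$. Since $f_{i-1}$ is $|x_3|$ times a smooth function, $f_i-f_{i-1}$ has $H^2$ norm $O(r_i^{1/2})$ on each half space $\{\pm x_3>0\}$ as $r_i\to0$. We choose the $r_i$ successively so small that the $f_i$ converge in these norms to a function $f_\infty$ close to $f_0$. Then $f_\infty$ vanishes near each point of $\Omega\cap\{x_3=0\}$, so $f_\infty\in H^2(\Omega)$. By the trace theorem $\partial_3f_\infty$ still has a nonzero jump across $D$. Thus (a) fails.

To prove (d), let $f\in H^2(\Omega)$ have norm $1$. It is H\"older continuous with exponent $1/2$ on both half balls, and its two traces agree on a dense set. So $f\in C^{1/2}(\overline{B(0,4)})$. With a cutoff we write $f$ as the sum of a function in $H^2(B(0,4))=\ns$, to which \eqref{eq:greedy} applies, and a function $g\in C^{1/2}(\R^3)$ with compact support in $B(0,2)$.

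Let $X=X_n$ with $n$ large, and $h=h_X$. By Proposition~\ref{prop:greedy}(ii), $X$ is $ch$-separated. We mollify $g$ at scale $h$ and correct the values on $X$ by bump functions. This gives $G\in C_c^\infty(B(0,2))$ with $G=g$ on $X$, $|G-g|\le Ch^{1/2}$ and $|\nabla^jG|\le Ch^{-3/2}$ for $j\le2$. It remains to show that $w:=G-s_{g,X}$ satisfies $|w(y)|\le Ch^{1/2}$ for each $y\in\Omega$.

We use the standard method of exponential weights \citep{agmon}. With $e(x)=\max\{3-|x|,0\}$, the function $\min\{|x-y|,e(x)+e(y)\}$ is $1$-Lipschitz, vanishes at $y$, is constant for $|x|\ge3$, and is at least $\min\{|x-y|,1\}$ on $B(0,2)$. Let $\zeta$ be its mollification at scale $h$, and put
\[
\omega:=\exp(-\varepsilon\zeta/h),\qquad I^2:=\sum_{j\le2}\|\omega\nabla^jw\|_{L^2(\R^3)}^2,
\]
where $0<\varepsilon\le1$. For $j=1,2$ the derivative $\nabla^j\omega^2$ is bounded by $C\varepsilon h^{-j}\omega^2$ and vanishes outside $B(0,7/2)$. Since $w$ vanishes on $X$, summing \eqref{eq:zeros} gives $\|\omega\nabla^jw\|_{L^2(B(0,7/2))}\le Ch^{2-j}I$ for $j\le2$.

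The function $\omega^2w$ vanishes on $X$ and is therefore orthogonal to $s_{g,X}$. So $\langle w,\omega^2w\rangle_{H^2}=\langle G,\omega^2w\rangle_{H^2}$, and the product rule gives
\[
I^2\le C\varepsilon I^2+CIh^{-3/2}\|\omega\|_{L^2(B(0,2))} .
\]
Fix a small $\varepsilon$. Then $\|\omega\|_{L^2(B(0,2))}\le Ch^{3/2}$, so $I\le C$. As $\omega\asymp1$ within distance $Ch$ of $y$, \eqref{eq:zeros} gives $|w(y)|\le Ch^{1/2}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Mat\'ern kernels on bounded domains in dimension $d\ge2$, the three standard error estimates hold on $H^\tau(\Omega)$ exactly when this space is the RKHS. No cone condition is needed in addition, and no weaker assumption suffices. For non-integer order or porous boundary, the same condition is detected by the $L^\infty$ and $L^2$ rates along one $P$-greedy sequence. For integer order and simply connected planar domains it means that the domain is a quasidisk.

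We have not decided whether (c) implies (a) when $\tau$ is an integer and the boundary is not porous. In that case our proof uses \eqref{eq:est3} for strongly non-uniform point sets. The necessity proofs also use the specific form of the Mat\'ern kernel, and their extension to all kernels with the same RKHS remains open.

\begin{thebibliography}{99}\small
\bibitem[Agmon(1982)]{agmon} S. Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.
\bibitem[Bechtel and Egert(2019)]{bechtel} S. Bechtel, M. Egert. Interpolation theory for Sobolev functions with partially vanishing trace on irregular open sets. \emph{J. Fourier Anal. Appl.} 25, 2019.
\bibitem[Bergh and L\"ofstr\"om(1976)]{bergh} J. Bergh, J. L\"ofstr\"om. \emph{Interpolation Spaces}. Springer, 1976.
\bibitem[Binev et~al.(2011)]{binev} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.} 43, 2011.
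\bibitem[Duchon(1978)]{duchon} J. Duchon. Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines. \emph{RAIRO Anal. Num\'er.} 12, 1978.
\bibitem[Dupont and Scott(1980)]{dupont} T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 1980.
\bibitem[Ehring et~al.(2025)]{ehring} T. Ehring, M.-P. Vogel, B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262, 2025.
\bibitem[Gehring and Hag(2012)]{gehring} F.~W. Gehring, K. Hag. \emph{The Ubiquitous Quasidisk}. American Mathematical Society, 2012.
\bibitem[Haj{\l}asz et~al.(2008)]{hkt} P. Haj{\l}asz, P. Koskela, H. Tuominen. Sobolev embeddings, extensions and measure density condition. \emph{J. Funct. Anal.} 254, 2008.
\bibitem[Hangelbroek et~al.(2014)]{hnrw} T. Hangelbroek, F.~J. Narcowich, C. Rieger, J.~D. Ward. Direct and inverse results on bounded domains for meshless methods via localized bases on manifolds. arXiv:1406.1435, 2014.
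\bibitem[Jawerth et~al.(1986)]{jrw} B. Jawerth, R. Rochberg, G. Weiss. Commutator and other second order estimates in real interpolation theory. \emph{Ark. Mat.} 24, 1986.
\bibitem[Jones(1981)]{jones} P.~W. Jones. Quasiconformal mappings and extendability of functions in Sobolev spaces. \emph{Acta Math.} 147, 1981.
\bibitem[Jonsson and Wallin(1984)]{jonsson} A. Jonsson, H. Wallin. \emph{Function Spaces on Subsets of $\R^n$}. Harwood, 1984.
\bibitem[Keith and Zhong(2008)]{keith} S. Keith, X. Zhong. The Poincar\'e inequality is an open ended condition. \emph{Ann. of Math.} 167, 2008.
\bibitem[Koskela(1998)]{koskela} P. Koskela. Extensions and imbeddings. \emph{J. Funct. Anal.} 159, 1998.
\bibitem[Lions and Magenes(1972)]{lions} J.-L. Lions, E. Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications I}. Springer, 1972.
\bibitem[Luukkainen(1998)]{luukkainen} J. Luukkainen. Assouad dimension: antifractal metrization, porous sets, and homogeneous measures. \emph{J. Korean Math. Soc.} 35, 1998.
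\bibitem[Narcowich et~al.(2005)]{nww05} F.~J. Narcowich, J.~D. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74, 2005.
\bibitem[Narcowich et~al.(2006)]{nww06} F.~J. Narcowich, J.~D. Ward, H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.} 24, 2006.
\bibitem[Rychkov(2000)]{rychkov} V.~S. Rychkov. Linear extension operators for restrictions of function spaces to irregular open sets. \emph{Studia Math.} 140, 2000.
\bibitem[Shvartsman(2006)]{shvartsman} P. Shvartsman. Local approximations and intrinsic characterization of spaces of smooth functions on regular subsets of $\R^n$. \emph{Math. Nachr.} 279, 2006.
\bibitem[Shvartsman and Zobin(2016)]{zobin} P. Shvartsman, N. Zobin. On planar Sobolev $L^m_p$-extension domains. \emph{Adv. Math.} 287, 2016.
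\bibitem[Sun and Ling(2025)]{sunling} Z. Sun, L. Ling. Inverse inequalities for kernel-based approximation on bounded domains and Riemannian manifolds. arXiv:2508.05376, 2025.
\bibitem[Vodop'yanov et~al.(1979)]{glv} S.~K. Vodop'yanov, V.~M. Gol'dshtein, T.~G. Latfullin. Criteria for extension of functions of the class $L^1_2$ from unbounded plane domains. \emph{Siberian Math. J.} 20, 1979.
\bibitem[Wendland(2005)]{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem[Wenzel(2023)]{wenzel23} T. Wenzel. Sharp inverse statements for kernel interpolation. arXiv:2306.14618, 2023.
\bibitem[Wenzel et~al.(2021)]{wsh21} T. Wenzel, G. Santin, B. Haasdonk. A novel class of stabilized greedy kernel approximation algorithms: Convergence, stability and uniform point distribution. \emph{J. Approx. Theory} 262, 2021.
\bibitem[Wenzel et~al.(2022)]{wsh22} T. Wenzel, G. Santin, B. Haasdonk. Stability of convergence rates: Kernel interpolation on non-Lipschitz domains. arXiv:2203.12532, 2022.
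\bibitem[Zhou(2015)]{zhou} Y. Zhou. Fractional Sobolev extension and imbedding. \emph{Trans. Amer. Math. Soc.} 367, 2015.
\end{thebibliography}

\appendix
\section{Technical lemma}

The following fact is of a known type, compare \citet{bechtel}. We include a proof in the form that we need.

\begin{lemma}\label{lem:porous}
If $\partial\Omega$ is porous and $\varepsilon>0$ is small, then $(H^{-\varepsilon}|_\Omega,H^\varepsilon|_\Omega)_{1/2,2}=L^2(\Omega)$.
\end{lemma}

\begin{proof}
Let $\delta:=\dist(\cdot,\partial\Omega)$. By porosity there is $\alpha\in(0,1)$ such that $\{\delta<t\}$ occupies at most the fraction $C(t/r)^\alpha$ of any cube of side $r$, for $t\le r\le1$ \citep{luukkainen}. Let $0<\varepsilon<\alpha/2$, and let $U=\sum_{i\ge0}U_i$ be a Littlewood--Paley decomposition of $U\in H^\varepsilon(\R^d)$. The Plancherel--P\'olya inequality on cubes of side $2^{-i}$ gives
\[
\|U_i\|_{L^2(\{\delta<2^{-j}\})}\le C\min\{1,2^{-\alpha(j-i)/2}\}\|U_i\|_{L^2(\R^d)} .
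\]
We multiply by $2^{j\varepsilon}$, sum over $i$ and take the $\ell^2$ norm in $j$. Young's inequality then yields $\|\delta^{-\varepsilon}U\|_{L^2(\R^d)}\le C\|U\|_{H^\varepsilon(\R^d)}$.

Let $\chi_t:=\min\{1,\max\{\delta/t-1,0\}\}$ on $\Omega$ and $\chi_t:=0$ elsewhere. Uniformly in $t$ we have $|\chi_t(x)-\chi_t(y)|\le C\min\{1,|x-y|/\delta(x)\}$, and thus
\[
\int_{\R^d}\frac{|\chi_t(x)-\chi_t(y)|^2}{|x-y|^{d+2\varepsilon}}\,dy\le C\delta(x)^{-2\varepsilon}.
\]
It follows that $\|\chi_tU\|_{H^\varepsilon(\R^d)}\le C\|U\|_{H^\varepsilon(\R^d)}$. Let $V$ be the closure of $C_c^\infty(\Omega)$ in $H^\varepsilon(\R^d)$. Then $\chi_tU\in V$, and as $t\to0$ these functions converge weakly to the extension of $U|_\Omega$ by zero. Hence $H^\varepsilon|_\Omega=V$ with equivalent norms. Since $H^{-\varepsilon}|_\Omega$ is the dual space $V'$, the claim is the identity $(V',V)_{1/2,2}=L^2(\Omega)$ for Gelfand triples \citep{lions}.
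\end{proof}

\end{document}
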